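# When Does Dynamic Partial Reduce Scale? A Sharp Speedup Threshold under Exponential Compute Times

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partial reduce averages the models of the first $P$ ready workers out of $N$. Its dynamic variant discounts stale models, and it measures staleness with iteration counters that are merged by maximum. We ask how many of the $N$ workers this variant really uses. We define an effective number of workers and show that it is the long-run SGD speedup for smooth objectives with bounded stochastic gradients. We then analyze it for fixed $P$, growing $N$, i.i.d. exponential compute times and instantaneous communication.

For symmetric counter-based rules under mild nondegeneracy conditions, one number decides the regime: the limiting weight $w$ of a model that is far fresher than the rest of its group. The speedup is $N^{1-o(1)}$ if and only if $w\le w_c(P)$, an explicit constant with $w_c(2)\approx0.904$. For $w_c<w<1$ it lies between two powers of $N$ with exponents in $(0,1)$. For $w=1$ it is $N^{o(1)}$. In this model, every normalized discount that tends to zero with staleness therefore loses all polynomial speedup. Mixing in a fixed share of uniform weights restores near-linear speedup.

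**CCS CONCEPTS:** • Computing methodologies → Machine learning; Distributed algorithms. • Mathematics of computing → Stochastic processes.

**KEYWORDS:** Partial reduce, Staleness, Linear speedup, Phase transition

## 1 INTRODUCTION

Data-parallel training is useful because averaging the work of $N$ machines divides the gradient variance by $N$. All-Reduce achieves this at the price of waiting for the slowest machine. Miao et al. [1] remove the wait with *partial reduce*, in which a controller groups the first $P$ workers that become ready. They prove an $O(1/\sqrt{PK})$ rate after $K$ groups when each group uses equal weights.

They also propose *dynamic partial reduce*, which their theorem does not cover. Each worker carries an iteration counter, and its staleness is the gap to the largest counter in its group. The weights depend on these gaps. After averaging, all members adopt the largest counter. There are several natural ways to choose the weights.

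**Case 1: (Stalest fill)** Fix $\alpha\in(0,1)$ and let $d$ be the largest staleness in the group. The version with staleness $j\in\{0,\dots,d\}$ gets weight $(1-\alpha)\alpha^j/(1-\alpha^{d+1})$, shared equally among its holders. Versions that nobody holds are replaced by the group's stalest model. This is the default rule of [1], where we read "the initial model" as the first version in the averaging window.

**Case 2: (Nearest fill)** Missing versions are replaced by the closest available version. This alternative is also suggested in [1].

**Case 3: (Normalized discount)** Weights are proportional to $\varphi(\text{staleness})$, where $\varphi\ge0$ is nonincreasing and $\varphi(0)=1$. Geometric discounts, polynomial discounts and hard cutoffs are examples.

With statistically identical workers these rules look interchangeable. In the stationary regime they even have the same expected mixing matrix as equal weights. However, a worker that gets ahead by chance passes both its model and its high counter to its partners, who are then favored in turn. This raises our question: *does staleness-aware averaging still pool the gradients of all $N$ workers, or does it end up following a few lucky ones?*

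We answer it for i.i.d. exponential compute times, instantaneous communication and fixed $P$. Our contributions are as follows.

- We define an effective number of workers $N_{\rm eff}$ and show that it gives the sharp long-run constant in the SGD rate (Theorem 1).
- For the symmetric rules of Assumption 2, we find the **exact threshold** for near-linear speedup and the exact exponent of the mean norm of the workers' influence vector (Theorem 2).
- We deduce that Case 1 has a critical value of $\alpha$. Case 2 has speedup $N^{o(1)}$ for every $\alpha$, and so does Case 3 whenever $\varphi\to0$.
- We give a change to the weights that restores speedup $N^{1-o(1)}$ for all these rules.

## 2 PRELIMINARIES

### 2.1 Dynamic Partial Reduce

Fix $P\ge2$. The workers minimize a common objective $F$. Worker $i$ holds a model $\mathbf x^i$ and an integer counter $h_i$, and it computes a stochastic gradient $\mathbf g^i$ at $\mathbf x^i$. When a group $S$ of size $P$ is released, every $i\in S$ performs

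$$\mathbf x^i\leftarrow\sum_{j\in S}w_j\,(\mathbf x^j-\gamma\mathbf g^j),\qquad h_i\leftarrow1+\max_{j\in S}h_j. \tag{1}$$

The weights $w_j$ are computed from the counters before the update. The *lead* of member $i$ is $h_i-\max_{j\in S\setminus\{i\}}h_j$.

### 2.2 Staleness-Aware Training

**Existing studies.** The analyses in [1, 2] require doubly stochastic mixing, which (1) violates. Morral, Bianchi and Fort [3] allow row-stochastic mixing. For a fixed network they prove a central limit theorem and show that losing double stochasticity can increase the asymptotic variance. Theorem 1 is a counterpart of their result for counter-driven weights. Our main task is to determine how this loss grows with $N$.

Gossip learning also merges counters by maximum [4], and limited merging discards models whose counters lag too far [5]. Wang, Xiao and Anagnostopoulos [6] bound the aggregation error of freshness-weighted rules under outages and argue for steep discounts. They also show by example that maximum-inherited counters can hide lag. These works do not determine the speedup as $N$ grows. Their protocols differ from (1), and our theorems concern (1) only.

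Our intuition comes from population genetics. Ancestry in a travelling wave can concentrate at its tip [7, 8]. Birzu, Hallatschek and Korolev [9] predicted linear, power-law and polylogarithmic regimes for the effective population size of a front, and Tourniaire [10] analyzed the power-law regime in a branching model. In those works the regime depends on the dynamics of the front. Here the front of counters is the same for every rule, and only the weights change. We work directly with the interacting $N$-worker system and use no theorem from these papers.

**Straggler modeling.** Compute times are i.i.d. exponential with mean one, a standard model of transient stragglers [11]. Communication is instantaneous. After each release the controller's queue is empty and all $N$ workers are computing. By memorylessness, the groups $S_1,S_2,\dots$ are therefore independent uniform $P$-subsets. We call this sequence the *schedule*. The mean time between releases is asymptotic to $P/N$.

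## 3 THE EFFECTIVE NUMBER OF WORKERS

### 3.1 Global View

Let $W_k$ be the row-stochastic matrix of the $k$th group. Its rows in $S_k$ all equal the weight vector, and its other rows are those of the identity. We study the weight that each current model receives in the distant future, which is given by the products $W_m\cdots W_{k+1}$ as $m\to\infty$.

### 3.2 Theoretical Analysis

*3.2.1 Assumptions.* The first assumption is needed only for Theorem 1.

**Assumption 1.**

1. **Smoothness:** $\nabla F$ is $L$-Lipschitz and $F$ is bounded below.
2. **Sampling:** Gradients use i.i.d. samples that are independent of the schedule. They are unbiased, have variance at most $\sigma^2$, and are bounded in norm.

**Assumption 2.**

1. **Symmetry:** The weights are nonnegative and sum to one. They depend only on the counter differences in the group, treat its members symmetrically, and do not depend on $N$.
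2. **Freshest members count:** Every member with the largest counter gets weight at least $w_{\min}>0$.
3. **Limiting weight:** A member's weight tends to a limit $w$, uniformly, as its lead tends to infinity. If $w<1$, all weights are at most some $w_{\max}<1$.

*3.2.2 Influence.* Fix $m_0=\lceil(N-1)/(P-1)\rceil$ groups that all contain worker 1 and together cover all workers. A *reset* is this list executed twice. After the first pass, worker 1 has a largest counter. After the second, the counter differences no longer depend on the past. The second pass also gives worker 1 weight at least $w_{\min}^{m_0}$ in every row, so it contracts the largest $\ell_1$ distance between rows by the factor $1-w_{\min}^{m_0}$.

The waiting time for a reset has a geometric tail. Hence the counter differences have a unique stationary law, and the rows of $W_m\cdots W_{k+1}$ converge to a common probability vector $\pi_k$. We call it the *influence vector*. It is an absolute probability sequence in the sense of Kolmogorov (see [12]). It satisfies

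$$\pi_{k-1}(j)=w_j\,\pi_k(S_k)\quad(j\in S_k),\qquad \pi_{k-1}(j)=\pi_k(j)\quad(j\notin S_k). \tag{2}$$

Put $A_k=\pi_k(S_k)=\pi_{k-1}(S_k)$ and $B_k=\sum_{j\in S_k}\pi_{k-1}(j)^2$. Let $\mu$ and $\nu$ be their stationary means, and define

$$N_{\rm eff}=\frac{N\mu^2}{P\nu}. \tag{3}$$

Since $A_k^2/P\le B_k\le A_k^2$, we have $N_{\rm eff}\le N$. Equal weights give $N_{\rm eff}=N$.

*3.2.3 Convergence property.* Let $\bar{\mathbf x}_k$ be the plain average of the $N$ models.

**Theorem 1 (Long-run rate).** *Fix $N$ and let Assumptions 1–2 hold. Start from equal counters and a common model $\mathbf x_0$. Put $\Delta=F(\mathbf x_0)-\inf F$, and use $\gamma=c/\sqrt K$ with $c>0$ fixed. Then*

$$\limsup_{K\to\infty}\frac1{\sqrt K}\sum_{k<K}\mathbb E\|\nabla F(\bar{\mathbf x}_k)\|^2\le\frac{\Delta}{c\mu}+\frac{cL\sigma^2\nu}{2\mu}. \tag{4}$$

*For $F(x)=L\log\cosh x$ with fair $\pm\sigma$ gradient noise, the limit exists and equality holds.*

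With the best $c$, the resulting bound on the average squared gradient norm is

$$\sqrt{\frac{2\Delta L\sigma^2}{PK}\cdot\frac{N}{N_{\rm eff}}}.$$

Since $K$ groups take time about $PK/N$, the long-run speedup over one worker is $N_{\rm eff}$.

*3.2.4 Speedup threshold.* Define the concave function $I(a)=a-1-a\log(a/P)$ for $a\ge0$. Let $v$ be its unique zero above $P$, and put $\lambda=\log(v/P)$. Then

$$Pe^\lambda=v=1+\lambda v,\qquad I'(v)=-\lambda,\qquad I(a)\le\lambda(v-a). \tag{5}$$

For $P=2$, $v\approx4.311$ is the constant in the height of random binary search trees [13]. Set

$$w_c=\frac{v+1}{2\sqrt{Pv}},\qquad \kappa=\max\Big\{p\in[1,2]:\ Pw\,e^{\lambda/p}\le1+\frac{\lambda v}{p}\Big\}.$$

By (5), $\kappa=2$ exactly when $w\le w_c$, and $\kappa=1$ exactly when $w=1$.

**Theorem 2 (Speedup of dynamic partial reduce).** *Fix $P$ and a rule satisfying Assumption 2. In the model of Section 2.2, as $N\to\infty$,*

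$$N^{\kappa-1-o(1)}\le N_{\rm eff}\le N^{2-2/\kappa+o(1)},\qquad \mathbb E\|\pi\|_2=N^{1/\kappa-1+o(1)}, \tag{6}$$

*where $\pi$ is the stationary influence vector. In particular:*

1. *If $w\le w_c$, then $N_{\rm eff}=N^{1-o(1)}$.*
2. *If $w_c<w<1$, both exponents bounding $N_{\rm eff}$ lie strictly between 0 and 1.*
3. *If $w=1$, then $N_{\rm eff}=N^{o(1)}$.*

The proofs are in Section 4. The following heuristic explains the threshold. The counters travel at speed $v$, and about $Ne^{-\lambda x}$ workers are $x$ steps ahead of the bulk. Such a worker passes weight $w$ to each of $P$ workers one step further ahead. Its influence is thus about $e^{\theta x}/N$, where $\theta$ is the smaller root of $Pwe^\theta=1+\theta v$. The leaders dominate the sum of squared influences when $2\theta>\lambda$, which is the condition $w>w_c$.

The spectral gap used in [1] cannot detect this transition. The stationary counters are exchangeable, so each member of a given group has mean weight $1/P$. Hence $\mathbb E W_k$ is the same for every rule.

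## 4 PROOFS

### 4.1 Proof of Theorem 1

Constants in this subsection may depend on $N$. Put $\mathbf z_k=\sum_i\pi_k(i)\mathbf x_k^i$ and $e_k=\mathbb E\|\nabla F(\bar{\mathbf x}_k)\|^2$. By (1) and (2),

$$\mathbf z_k=\mathbf z_{k-1}-\gamma\mathbf s_k,\qquad \mathbf s_k=\sum_{j\in S_k}\pi_{k-1}(j)\,\mathbf g_k^j.$$

Gradients are bounded, and each reset contracts their contribution to the disagreement between models. The diameter $d_k$ of the $N$ models therefore satisfies $\mathbb E d_k^2=O(\gamma^2)$, uniformly in $k$.

Fix a small $\epsilon>0$. By the reset property, there is an $m$ such that the means of $A_k$ and $B_k$, given the first $k-m$ steps, are within $\epsilon$ of $\mu$ and $\nu$. The point $\mathbf z_{k-1}$ and all models at step $k-1$ lie within $d_{k-m}+O(m\gamma)$ of $\bar{\mathbf x}_{k-m}$. The vectors $\pi_k$ depend only on the schedule, so conditioning on them leaves the gradients unbiased. Using $O(\gamma\sqrt{e_{k-m}})\le\epsilon e_{k-m}+O(\gamma^2)$, we obtain

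$$\big|\mathbb E\langle\nabla F(\mathbf z_{k-1}),\mathbf s_k\rangle-\mu e_{k-m}\big|\le2\epsilon e_{k-m}+O(\gamma^2),$$

$$\mathbb E\|\mathbf s_k\|^2\le\sigma^2(\nu+\epsilon)+O(e_{k-m}+\gamma^2).$$

For small $\gamma$, smoothness gives

$$\mathbb EF(\mathbf z_k)-\mathbb EF(\mathbf z_{k-1})\le-\gamma(\mu-3\epsilon)e_{k-m}+\tfrac12L\gamma^2\sigma^2(\nu+\epsilon)+O(\gamma^3). \tag{7}$$

Summing over $k$, with boundary terms $O(m\gamma)$, and letting $\epsilon\to0$ proves (4).

In the example, $F''=L-(F')^2/L$ and $F'''$ is bounded. Taylor's formula gives the reverse of (7), with $-\epsilon$ in place of $\epsilon$. It remains to show that $\mathbb EF(z_K)\to0$.

Since $zF'(z)\ge0$, we have $\mathbb Ez_k^2\le(1+O(\gamma^2))\mathbb Ez_{k-1}^2+O(\gamma^2)$. Thus $\mathbb Ez_k^2=O(1)$ for $k\le K$. Convexity gives $F(z)\le zF'(z)$, so Cauchy–Schwarz and (4) show that the average of $\mathbb EF(z_k)$ over $k<K$ tends to zero. Some $k\ge(1-\epsilon)K$ therefore has $\mathbb EF(z_k)=o(1)$. By (7), the remaining steps add at most $\epsilon Lc^2\sigma^2+o(1)$. ∎

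### 4.2 The Front of Counters

We now place the groups at the points of a Poisson process of rate $N/P$ and call them *events*. Each worker takes part in events at rate one. This does not change the law of the influence vector. Subscripts now denote times, and $\mathcal F_t$ is the past up to time $t$. The process is stationary unless stated otherwise.

Write $\Lambda=\log N$. Constants $c,C>0$ do not depend on $N$, and $N$ is large. A statement holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $N$. By a union bound over events, a w.o.p. property of the stationary state holds w.o.p. throughout $[0,N]$.

A *level* is a counter value, and $n_t(l)$ is the number of workers at level $l$. Let $b_t$ be the $\lceil N/4\rceil$th smallest counter, which is nondecreasing in $t$. For any given worker in an event,

$$P\cdot\Pr(\text{all its partners are strictly below }b)\le P4^{1-P}\le\tfrac12. \tag{8}$$

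Define

$$Z_t=\sum_ie^{\lambda h_i(t)},\qquad G_t=\frac{Z_t}{Ne^{\lambda b_t}}\ge\frac34.$$

An event $S$ increases $Z$ by at most $(Pe^\lambda-1)\sum_{i\in S}e^{\lambda h_i}$. By (5),

$$e^{-\lambda vt}Z_t\ \text{ is a supermartingale.} \tag{9}$$

A *path* follows a worker forward in time. At each event containing its current worker, it continues with any of the $P$ members. Its *length* is its number of events, and the counter along it increases by at least its length. It is *$\delta$-clean* if, at each of its events, no member other than the arriving one is among the $\lfloor\delta N\rfloor$ highest workers. Ties are broken by index.

**Lemma 1 (Path growth).** *For every tolerance $\epsilon>0$ there are $\delta,c,C>0$ with the following property. Take any initial state, a set $U$ of at most $\delta N$ workers, a time $t\ge C$ and an integer $0\le m\le2vt$. Put*

$$k=\min\{\lfloor\delta N\rfloor,\ |U|e^{(I(m/t)-\epsilon)t}\}.$$

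*With probability at least $1-te^{-c\min(|U|,k)}$, at least $k$ workers at time $t$ are ends of $\delta$-clean paths from $U$ of length $m$. These paths can be chosen to have length within $C$ of $ms/t$ at every time $s\le t$.*

*Proof.* First consider one block of constant duration $T$ and constant length $m$. Give the workers of $U$ label 0. Suppose an event has exactly one labelled member, with label $j<m$, and no other member among the $\lfloor\delta N\rfloor$ highest. Then all its members receive label $j+1$. In any other event the members lose their labels.

At most $P^{m+1}|U|$ labels are ever issued. For small $\delta$, an event containing a given label $j<m$ is therefore of the first kind with probability at least $q$, where $q^m=3/4$. Put $\psi_j(s)=e^{-s}(qPs)^j/j!$ and $\psi_{-1}=0$. Since $\psi_j'=-\psi_j+qP\psi_{j-1}$, the process

$$X_s=\sum_{i\text{ labelled}}\psi_{m-\operatorname{label}(i)}(T-s)$$

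is a submartingale. Its final value counts the labels equal to $m$. Its jumps are bounded and occur at rate $O(|U|)$.

A martingale with jumps at most $C$ and predictable variation at most $s^2$ falls by $x$ with probability at most $\exp(-x^2/(2s^2+2Cx))$ [14]. Hence, with probability at least $1-e^{-c|U|}$,

$$X_T\ge\tfrac12|U|\,e^{-T}(PT)^m/m!.$$

For the general case, split $[0,t]$ into $J$ equal blocks of duration $T\in[T_0,2T_0]$. Give block $j$ the length $\lfloor jm/J\rfloor-\lfloor(j-1)m/J\rfloor$. For a large constant $T_0$, Stirling's formula shows that each block multiplies the count by at least $e^{(I(m/t)-\epsilon)T}$. Iterate, keeping at most $\lfloor\delta N\rfloor$ endpoints after each block. ∎

**Lemma 2 (The bulk).** *Parts (a) and (b) hold uniformly over initial states.*

*(a) If some counter is at least $l$, the time until $k$ counters are at least $l$ exceeds $s$ with probability at most $e^2k^2e^{-cs}$. If $\lfloor\delta N\rfloor$ counters are at least $l$, then w.o.p. $b\ge l$ after a time $C(\delta)$.*

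*(b) For each $u<v$ there is $C_0$ such that w.o.p. $b_t\ge b_s+u(t-s)-C_0$ for all $0\le s\le t\le N$.*

*(c) W.o.p. at most $\Lambda^2$ levels are occupied.*

*(d) For each $\delta>0$ there is $\delta'>0$ such that w.o.p., for all $l$, $n(l)\ge\delta N$ implies $n(l+1)\ge\delta'N$.*

*Proof.* (a) When $j$ counters are at least $l$, their number increases at rate at least $c_0\min(j,N-j)$. The waiting time is thus dominated by a sum $T$ of independent exponentials with these rates, and

$$\mathbb Ee^{c_0T/2}\le\exp\sum_{j<k}\frac1{\min(j,N-j)}\le e^2k^2.$$

For $\lfloor\delta N\rfloor\le j\le3N/4$ all rates are of order $N$, which gives the second claim.

(b) We may take $u\in(P,v)$, so that $I(u)>0$. For integer times $s<t$, apply Lemma 1 to $\lfloor\delta N\rfloor$ workers at or above $b_s$, with length $\lfloor u(t-s)\rfloor$. Then apply (a). A union bound and the monotonicity of $b$ finish the proof, with short intervals absorbed into $C_0$.

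(c) Let $t=\Lambda^{3/2}$, and let $M$ be the largest counter at time 0. By (a), all counters at time $t$ are at least $M$ w.o.p. By (9), they are all at most $M+vt+(t+\Lambda)/\lambda$ with probability at least $1-e^{-t}$.

(d) Consider the preceding time window of length $\delta/4$. W.o.p. it contains $\Theta(N)$ events, involving at most $\delta N/2$ workers. A level that now holds $\delta N$ workers thus held at least $\delta N/2$ at the start of the window.

Fix one of the at most $2/\delta$ such levels. Count the events whose members all started the window at that level and take part in no other event in it. Each leaves $P$ workers one level higher. Given the number of events, the count has mean at least $cN$, and it changes by $O(1)$ when one group is changed. The bounded differences inequality completes the proof. ∎

**Lemma 3 (The tip).** $\mathbb E\min(G_0,N^2)=N^{o(1)}$.

*Proof.* Fix a small $\epsilon>0$. Constants in $O(\epsilon)$ depend only on $P$. We first find $T=J\Lambda$, with $J=J(\epsilon)$, such that from any initial state

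$$\Gamma:=G_0e^{-\lambda(b_T-b_0-vT)}\le N^{O(\epsilon)}\quad\text{with probability at least }1-2N^{-\epsilon}. \tag{10}$$

Sort the counters and use $\sum_{k\le N}1/k\le1+\Lambda$. This gives $k$ and $l$ such that $k$ counters are at least $l$ and $ke^{\lambda l}\ge Z_0/(1+\Lambda)$. By Lemma 2(a), after time $O(\epsilon\Lambda)$ at least $\max(k,N^\epsilon)$ counters are at least $l$, except with probability $N^{-\epsilon}$.

By (5), we can choose $a<v$ and a tolerance $\epsilon'$ with $I(a)-\epsilon'\ge\lambda(v-a)/(1+\epsilon)$. Let $t$ solve $\lambda(v-a)t=(1+\epsilon)\log(N/k)$, and increase it by a bounded amount so that $t\ge C$ and $at$ is an integer. Lemma 1 then gives, w.o.p., $\lfloor\delta N\rfloor$ counters that are at least $l+at$.

Take $J$ large enough to contain these stages. Apply Lemma 2(a), and then Lemma 2(b) with $(v-u)J\le\epsilon$. We get

$$\lambda b_T\ge\lambda l+\lambda vT-\log(N/k)-O(\epsilon\Lambda),$$

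which proves (10).

Lemma 2(b), with $u$ still closer to $v$, also gives $\Gamma\le N^{\epsilon^2/2}G_0$ w.o.p. Write $G_T=\Xi\,\Gamma$, where $\Xi=e^{-\lambda vT}Z_T/Z_0$ has conditional mean at most one. With $\hat G=\min(G,N^2)$, we have $\hat G_T\le(1+\Xi)\min(\Gamma,N^2)$. For any event $\mathcal B$, Hölder's inequality gives

$$\mathbb E[(1+\Xi)^{1-\epsilon};\mathcal B\mid\mathcal F_0]\le2\Pr(\mathcal B\mid\mathcal F_0)^\epsilon.$$

Splitting according to whether (10) holds, we find

$$\mathbb E[\hat G_T^{1-\epsilon}\mid\mathcal F_0]\le N^{O(\epsilon)}+4N^{-\epsilon^2/2}\hat G_0^{1-\epsilon}.$$

Stationarity yields $\mathbb E\hat G_0^{1-\epsilon}\le N^{O(\epsilon)}$. Finally, $\hat G_0\le N^{2\epsilon}\hat G_0^{1-\epsilon}$. ∎

### 4.3 Mean Influence

The *weight* of a path is the product, over its events, of the weights of the arriving members. Iterating (2) gives

$$\pi_s(i)=\sum_{\text{paths on }[s,t]\text{ from }i}\text{weight}\cdot\pi_t(\text{end}). \tag{11}$$

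Given the schedule, the summands over all starting workers define a random path, the *lineage*. It is at worker $i$ at time $t$ with probability $\pi_t(i)$. It passes through an event with probability equal to that event's total influence $A$.

**Lemma 4.** *For every $p\ge1$:*

*(a)* $\ c/(N\Lambda)\le\mu\le Pv/N$.

*(b)* $\ \mathbb E\,\pi_1(\{i:h_i(1)\ge b_0\})\ge c/\Lambda$.

*(c)* $\ \mathbb E\|\pi\|_p^p\le4N\Lambda\,\mathbb EA^p+N^{-3}$.

*Proof.* Let $T=\lceil4\Lambda\rceil$. Call an event *low* if all its members are strictly below the current $b$. By (8), the expected number of paths on $[0,T]$ with only low events is at most $Ne^{-T/2}\le1/N$. So the lineage passes through a non-low event with probability at least $1/2$.

The expected length of the lineage is $\mu TN/P$, which gives the lower bound in (a). If the non-low event lies in $(k-1,k]$, the lineage's counter at time $k$ is at least $b_{k-1}$. A union bound over $k$ and stationarity give (b).

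On $[0,t]$, the length of the lineage is at most $\max_ih_i(t)-\min_ih_i(0)$. The initial range has finite mean by the reset property. By (9) and Jensen's inequality, the mean length is at most $vt+O_N(1)$. Letting $t\to\infty$ proves the upper bound in (a).

For (c), every worker has an event in $[0,T]$, except with probability $N^{-3}$. A worker's influence is constant until its first event. So, outside this exception, $\|\pi_0\|_p^p$ is at most the sum of $A^p$ over the events in $[0,T]$. ∎

### 4.4 Upper Bound on Influence

For distinct workers $i,j$ and a counter state $h$, define

$$f_1(i;h)=\mathbb E[\pi_0(i)\mid h(0)=h],\qquad f_2(i,j;h)=\mathbb E[\pi_0(i)\pi_0(j)\mid h(0)=h].$$

Workers at the same level are exchangeable, and influences sum to one. Therefore

$$f_1(i;h)\le\frac1{n(h_i)},\qquad f_2(i,j;h)\le\frac{f_1(j;h)}{n(h_i)-1}. \tag{12}$$

The next lemma follows one or two workers until (12) becomes effective.

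**Lemma 5.** *Let $\theta>0$ satisfy $Pwe^\theta<1+\theta v$. W.o.p., for $r=1,2$ and all distinct $i_1,\dots,i_r$,*

$$f_r(i_1,\dots,i_r;h)\le\Big(\frac{\Lambda^5}N\Big)^r\prod_{s=1}^r\big(1+e^{\theta(h_{i_s}-b)}\big).$$

*Proof.* We treat $r=1$ first and then $r=2$, by the same argument. Call $i_1,\dots,i_r$ the *tags*.

**Constants.** Choose $\epsilon>0$ and $u\in(0,v)$ such that

$$c_1:=1+\theta u-P(w+2\epsilon)e^\theta>0.$$

Choose an integer $D\ge1$ so that a lead above $D$ gives weight at most $w+\epsilon$. Take $C_0$ from Lemma 2(b), and set $Q=2Pe^{\theta C_0}/c_1$ and $\eta=1/(4P(1+Q))$. Iterating Lemma 2(d) gives $\eta'>0$ such that, w.o.p., for all $l$,

$$n(l+1)<\eta'N\ \Longrightarrow\ n(l-D)+\dots+n(l-1)\le\epsilon N/(2P). \tag{13}$$

Put $\bar b_t=\sup_{0\le s\le t}(b_s+u(t-s))$. This process is at least $b_t$, grows at rate $u$, and jumps only upward.

Let $\zeta$ be the first time at which one of the following fails: $\bar b_t\le b_t+C_0$, Lemma 2(c), (13), or, when $r=2$, the bound already proved for $r=1$. W.o.p. $\zeta>N$.

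**Stopping.** Let $l$ denote the largest counter in an event. The event is *regular* if it contains no tag, or if it contains exactly one tag $i$ and one of the following holds:

- (i) $i$ leads by more than $D$;
- (ii) $i$ leads by between 1 and $D$, and $n(l+1)<\eta'N$;
- (iii) fewer than $\eta N$ counters are at most $l$.

All other events are *terminal*. Let $\tau$ be the time of the first terminal event. For $t<\tau$, let $\omega_t$ be the product of $Pw_i$ over the events up to time $t$ that contain a tag $i$.

Write $h^S$ for the state after an event $S$, and $\tilde f(h,S)$ for the value of $f_r$ given that the next event is $S$. All members of $S$ share a level in $h^S$. So (2) and exchangeability give

$$\tilde f(h,S)\ \begin{cases}=f_r(h^S)&\text{if }S\text{ contains no tag},\\ =Pw_i\,f_r(h^S)&\text{if }i\text{ is its only tag},\\ \le Pf_1(i_1;h^S)&\text{if it contains two tags}.\end{cases} \tag{14}$$

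The process $\omega_tf_r(h(t))$, frozen at $\omega_{\tau-}\tilde f$ from time $\tau$ on, is therefore a martingale. Writing $\mathbb E_0$ for expectation given $\mathcal F_0$, we have

$$f_r(h(0))=\mathbb E_0[\omega_Tf_r(h(T));\,T<\tau]+\mathbb E_0[\omega_{\tau-}\tilde f;\,\tau\le T]. \tag{15}$$

**Drift.** Define

$$V_t(i)=1+Qe^{\theta(h_i(t)-\bar b_t)},\qquad Y_t=\mathbf 1_{t<\tau}\,\omega_t\prod_{s}V_t(i_s).$$

Consider one tag before time $\zeta$, and write $V=1+y$.

Events of types (i) and (ii) change $V$ to at most $1+e^\theta y$. By (13), type (ii) has rate at most $\epsilon$. The term $e^\theta y$ thus contributes at most $P(w+2\epsilon)e^\theta y$ to the drift. The term 1 contributes at most $1/2$ if $h_i\le b$, by (8). If $h_i>b$, then $y\ge2P/c_1$, and it contributes at most $P\le c_1y/2$.

Events of type (iii) have rate at most $\eta$ and end at a level at most $b$. They contribute at most $P\eta(1+Q)=1/4$. Per unit of $\omega$, the total drift is at most

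$$-\theta uy-(1+y)+P(w+2\epsilon)e^\theta y+\tfrac12+\tfrac{c_1}2y+\tfrac14=-\tfrac14-\tfrac{c_1}2y.$$

For two tags the relative drifts add, up to an $O(1/N)$ correction for events containing both. In either case, $Y$ has drift at most $-c_2Y$ before $\zeta$, for a constant $c_2>0$.

**Terminal cost.** Let $\beta_t(l)$ be the total rate of events with largest counter $l$, and put

$$R_t=\sum_l\frac{\beta_t(l)}{1+n_t(l+1)}.$$

We use the following count. Suppose at least $\eta N$ counters are at most $l$. Then the events that contain $k$ specified tags, and whose maximum $l$ is attained by an untagged member, have total rate at most $C\beta(l)/N^k$. Indeed, the tags can be replaced by workers at or below $l$ in at least $cN^k$ ways, and each resulting group arises at most $\binom Pk$ times.

There are four kinds of terminal event. We bound $\tilde f$ for each, assuming that the event occurs before $\zeta$.

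1. *One tag, with a positive lead.* Then $n(l+1)\ge\eta'N$, so (12) supplies a factor $1/(\eta'N)$. The rate is at most $r$.
2. *One tag, and an untagged member attains $l$.* Since (iii) fails, the rate is at most $C\beta(l)/N$. Inequality (12) supplies a factor $1/(1+n(l+1))$.
3. *Two tags, and $l\le\max(h_{i_1},h_{i_2},b)$.* The rate is $O(1/N)$. By (14) and the case $r=1$, $\tilde f\le C\Lambda^5V(i_1)V(i_2)/N$.
4. *Two tags, and $l$ is larger.* The rate is at most $C\beta(l)/N^2$, and $\tilde f\le P/(1+n(l+1))$.

When $r=2$, the first two kinds leave a factor $f_1(j;h^S)\le C\Lambda^5V(j)/N$ for the other tag $j$. Summing rate times cost gives

$$\mathbb E_0[\omega_{\tau-}\tilde f;\ \tau\le T<\zeta]\le\frac{C\Lambda^{5(r-1)}}{N^r}\ \mathbb E_0\int_0^{T\wedge\zeta}Y_t(1+R_t)\,dt. \tag{16}$$

**Bounding the integral.** Let $H=\sum_l\log(1+n(l))$. An event with maximum $l$ raises the term for level $l+1$ by at least $1/(1+n(l+1))$. A level of size $n$ that loses $k\le P$ workers loses at most $k/(1+n-k)\le Pk/n$. Workers leave that level at total rate $n$.

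Before $\zeta$, the process $H$ therefore has drift at least $R-P\Lambda^2$. It also has bounded jumps and satisfies $H=O(\Lambda^3)$.

Upward jumps of $\bar b$ only decrease $Y$, so we may ignore them when bounding the drift of the nonnegative product $Y(\Lambda^4-H)$. The other jumps of $Y$ have size $O(Y)$ and rate at most 2. The drift of the product is at most

$$-c_2Y(\Lambda^4-H)-Y(R-P\Lambda^2)+CY\le-Y(1+R).$$

Hence the expected integral in (16) is at most $\Lambda^4Y_0$.

**Conclusion.** Take $T=3\Lambda/c_2$. On $\{T<\zeta\}$, the first term of (15) contributes at most $N^{-3}Y_0$. The second contributes at most $C\Lambda^{5r-1}N^{-r}Y_0$.

On $\{\zeta\le T\}$, the martingale is at most $P^X$, where $X$ counts the events in $[0,T]$ that contain a tag. Since $\mathbb EP^{2X}\le N^C$, Cauchy–Schwarz shows that this contribution has mean smaller than every power of $N$. By Markov's inequality it is at most $N^{-3}$ w.o.p.

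Finally, $Y_0\le C\prod_s(1+e^{\theta(h_{i_s}-b)})$. A union bound over the tags completes the proof. ∎

**Proposition 1.** *If $w<1$ and $1<p<\kappa$, then $\mathbb EA^p\le N^{-p+o(1)}$.*

*Proof.* The convex function $\theta\mapsto Pwe^\theta-1-\theta v$ is nonpositive at $\lambda/\kappa$ and negative at $\lambda$. So Lemma 5 applies with $\theta=\lambda/p$.

Let $\pi^-$ and $\pi^+$ be the influence vectors before and after a stationary event $S$. They have the same law, so (2) gives

$$\mathbb E\sum_{i\in S}\pi^+(i)^p=\mathbb E\sum_{i\in S}\pi^-(i)^p\le w_{\max}^{p-1}\,\mathbb EA^p.$$

Since $p\le2$, we also have $A^p\le\sum_{i,j\in S}(\pi^+(i)\pi^+(j))^{p/2}$. Subtract the diagonal terms and apply Jensen's inequality:

$$(1-w_{\max}^{p-1})\,\mathbb EA^p\le\mathbb E\sum_{i\ne j\in S}f_2(i,j;h^S)^{p/2}.$$

Each summand is at most one. By Lemma 5, it is w.o.p. at most

$$C\Lambda^{5p}N^{-p}\Big(1+\sum_{k\in S}e^{\lambda(h_k-b)}\Big),$$

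where $h$ and $b$ are taken before the event. The average of the bracket over $S$ is $1+PG\le CG$. It follows that $\mathbb EA^p\le C\Lambda^{5p}N^{-p}\,\mathbb E\min(G,N^2)$, and Lemma 3 finishes the proof. ∎

### 4.5 Lower Bound on Influence

**Proposition 2.** *If $w>w_c$, then $\mathbb E\|\pi\|_2\ge N^{1/\kappa-1-o(1)}$.*

*Proof.* Fix $a\in(0,v)$ with $I(a)>0$, and put

$$\vartheta=\frac{I(a)+a\log w}{\lambda(v-a)}\le1.$$

We will show that $\mathbb E\|\pi\|_2\ge N^{\vartheta-1-o(1)}$. This suffices, for the following reason. If $w<1$, let $\theta=\lambda/\kappa$ and take $a=Pwe^\theta=1+\theta v$. Then $I(a)+a\log w=\theta(v-a)$, so $\vartheta=1/\kappa$. If $w=1$, let $a\uparrow v$, so that $\vartheta\to1$.

Fix a small $\epsilon>0$. Constants in $O(\cdot)$ may depend on $a$, $P$ and $w$, but not on $\epsilon$. The *height* of level $l$ at time $t$ is $\lambda(l-b_0-vt)/\Lambda$.

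By Lemma 3, (9) and the maximal inequality, the following holds for all $t\ge0$ and all $y$, except with probability $N^{-c}$:

$$\text{at most }N^{1+\epsilon-y}\text{ workers have height at least }y. \tag{17}$$

In particular, $b_t$ has height at most $2\epsilon$. By Lemma 2(b), w.o.p. it has height at least $-\epsilon$ throughout any fixed multiple of $\Lambda$.

**A target level.** Applying (17) with $\epsilon/3$ shows that $\lambda(b_1-b_0)\le\epsilon\Lambda$, except with probability $N^{-c}$. By Lemma 4(b), the workers with $\lambda(h_i-b)\ge-\epsilon\Lambda$ have expected total $f_1$ at least $c/\Lambda$. This total is at most one, so it exceeds $c/(2\Lambda)$ with probability at least $c/(2\Lambda)$.

By Lemma 2(c), one of these levels then has total $f_1$ at least $\Lambda^{-4}$. By Lemma 3 we may also assume $G\le N^\epsilon$, so that $n(l)\le N^{1+\epsilon}e^{-\lambda(l-b)}$ for all $l$.

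The pigeonhole principle now gives a deterministic $x\in[0,1]$, possibly depending on $N$, with the following property. With probability at least $\Lambda^{-2}$, some occupied level $l_2$ satisfies

$$\Big|\frac{\lambda(l_2-b)}\Lambda-x\Big|\le\epsilon,\qquad f_1(j;h)\ge N^{x-1-3\epsilon}\ \text{ for every }j\text{ at level }l_2. \tag{18}$$

If $x\ge1-\sqrt\epsilon$, this already gives $\mathbb E\|\pi\|_2\ge N^{-O(\sqrt\epsilon)}$. So assume that $x<1-\sqrt\epsilon$.

**A source at the tip.** Choose $a_1\in(v,2v)$ with $-I(a_1)\le(1+\epsilon)\lambda(a_1-v)$. Define $t_1$ by $\lambda(a_1-v)t_1=(1-6\epsilon)\Lambda$. Apply Lemma 1 to $\lceil N^{1-\epsilon}\rceil$ workers at or above $b_0$, with length $\lceil a_1t_1\rceil$ and a small enough tolerance.

W.o.p., at least $N^{3\epsilon}$ workers have height at least $1-6\epsilon$ at time $t_1$. By Lemma 2(c) and (17), some level $l_1$ of height in $[1-6\epsilon,1]$ contains a set $U$ of $\lceil N^{2\epsilon}\rceil$ workers. We choose $U$ measurably at time $t_1$, and put $U=\emptyset$ if there is no such set.

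**Paths from the source to the target.** Define the deterministic times

$$t=\frac{(1-x)\Lambda}{\lambda(v-a)},\qquad s=\frac{5\epsilon\Lambda}{\lambda v},\qquad t_2=t_1+t+s.$$

Suppose (18) holds at time $t_2$. Then at time $t_1+t$, the level $l_2$ has height in $[x+3\epsilon,x+8\epsilon]$. Hence $m=l_2-l_1$ lies in a deterministic range $at+O(\epsilon\Lambda)$. Since $1-x>\sqrt\epsilon$, every $m$ in this range satisfies $m/t=a+O(\sqrt\epsilon)$ and $tI(m/t)=tI(a)+O(\epsilon\Lambda)$.

For each such $m$, apply Lemma 1 to $U$ for time $t$ with length $m$. Then apply it for time $s$ with length zero. Use tolerance $\epsilon$ both times. The quantity $tI(a)$ is at most $\Lambda$ and at least a constant multiple of $\sqrt\epsilon\Lambda$, so all the sets involved have at least $N^\epsilon$ members. W.o.p., simultaneously for all these $m$, we obtain at least $e^{tI(a)}N^{-O(\epsilon)}$ paths.

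Now take $m=l_2-l_1$. The straight line from $l_1$ at time $t_1$ to $l_2$ at time $t_1+t$ stays at height at least $3\epsilon$. By (17), every worker outside the $\lfloor\delta N\rfloor$ highest has height at most $2\epsilon$.

By induction along a clean path, its worker therefore leads each event by a positive multiple of $\Lambda$, and its counter rises by exactly one. So each of our paths is at level $l_2$ at time $t_2$, and it has weight at least $(w-o(1))^m$. The total weight of these paths is at least

$$e^{t(I(a)+a\log w)}N^{-O(\epsilon)}=N^{(1-x)\vartheta-O(\epsilon)}.$$

By stationarity, (18) holds at time $t_2$ with probability at least $\Lambda^{-2}$. All other requirements fail with probability at most $N^{-c}$. Conditioning (11) on $\mathcal F_{t_2}$ gives

$$\mathbb E\,\pi_{t_1}(U)\ge N^{-(1-x)(1-\vartheta)-O(\epsilon)}\ge N^{\vartheta-1-O(\epsilon)}.$$

Finally, $\pi_{t_1}(U)\le|U|^{1/2}\|\pi_{t_1}\|_2$, and $\epsilon$ is arbitrary. ∎

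### 4.6 Proof of Theorem 2

Suppose $w<1$, and take $p\in(1,\kappa)$. Proposition 1 gives $\nu\le\mathbb EA^2\le\mathbb EA^p\le N^{-p+o(1)}$. By Lemma 4(a), $N_{\rm eff}\ge N^{p-1-o(1)}$. By Lemma 4(c),

$$\mathbb E\|\pi\|_2\le(\mathbb E\|\pi\|_p^p)^{1/p}\le N^{1/p-1+o(1)}.$$

Now let $p\uparrow\kappa$. If $w=1$, the corresponding two bounds follow from $\nu\le\mu$, Lemma 4(a), and $\|\pi\|_2\le1$.

The bound $\mathbb E\|\pi\|_2\ge N^{1/\kappa-1-o(1)}$ is Proposition 2 when $w>w_c$. Otherwise it follows from $\|\pi\|_2\ge N^{-1/2}$. Lemma 4(c) with $p=2$ then gives

$$\nu\ge\mathbb EA^2/P\ge N^{2/\kappa-3-o(1)}.$$

Together with $\mu\le Pv/N$, this yields $N_{\rm eff}\le N^{2-2/\kappa+o(1)}$. ∎

## 5 COMPARISON OF WEIGHT RULES

All statements in this section concern the model of Section 2.2, with $P$ and the rule fixed.

**Table 1: Critical values, rounded to three decimals.**

| $P$ | 2 | 3 | 4 | 5 | $\to\infty$ |
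|---|---|---|---|---|---|
| Critical weight $w_c$ | 0.904 | 0.877 | 0.863 | 0.855 | 0.824 |
| Critical $\alpha$ for stalest fill | 0.096 | 0.123 | 0.137 | 0.145 | 0.176 |

**Stalest fill.** Each freshest member gets weight at least $(1-\alpha)/P$. A member with a positive lead gets $(1-\alpha)/(1-\alpha^{d+1})\le1/(1+\alpha)$. So Assumption 2 holds with $w=1-\alpha$. The speedup is near-linear if and only if $\alpha\ge1-w_c$.

**Nearest fill.** A member with lead $D$ represents all versions of staleness below $D/2$. Its weight is at least $1-\alpha^{D/2}$, so $w=1$. The speedup is $N^{o(1)}$ for every $\alpha\in(0,1)$. The two ways of filling missing versions in [1] can therefore differ in speedup by a factor $N^{1-o(1)}$.

**Normalized discounts.** Let $\varphi_\infty=\lim_{d\to\infty}\varphi(d)$. Assumption 2 holds with $w=1/(1+(P-1)\varphi_\infty)$. The speedup is near-linear exactly when

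$$\varphi_\infty\ge\frac{1/w_c-1}{P-1}.$$

It is $N^{o(1)}$ exactly when $\varphi_\infty=0$, however slowly $\varphi$ decays.

**A repair.** By (5),

$$w_c=\frac{\sqrt e}2\Big(1+\frac1v\Big)e^{-1/(2v)}>\frac{\sqrt e}2>0.82.$$

Given any rule satisfying Assumption 2, replace each weight $w_j$ by $0.6\,w_j+0.4/P$. The new rule satisfies Assumption 2 with limiting weight at most $0.8$. It has speedup $N^{1-o(1)}$ for every $P$ and needs no extra communication.

## 6 CONCLUSIONS

We studied how many workers dynamic partial reduce effectively uses under i.i.d. exponential compute times. Counters merged by maximum form a travelling front, and a rule that trusts fresh models too much concentrates influence at its tip. For the rules of Assumption 2, near-linear speedup holds exactly up to the limiting weight $(v+1)/(2\sqrt{Pv})$. Polynomial speedup disappears exactly at limiting weight one.

For $w_c<w<1$ we determined the exponent of $\mathbb E\|\pi\|_2$, but we only bounded the exponent of $N_{\rm eff}$. Our limits take $K\to\infty$ before $N\to\infty$, so they do not rank the rules on small clusters or short runs. The exact intermediate exponent, the removal of the $N^{o(1)}$ factors, and workers with permanently different speeds remain open.
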